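# The Exact Order of Concentration for Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu and Verma showed that a typical Gaussian projection of a random vector $X\in\mathbb R^D$ into $\mathbb R^d$ agrees with a scale-mixture of spherical Gaussians on all balls, up to an error $\widetilde O((\mathrm{ecc}(X)d^2/D)^{1/4})$. We determine the true size of this error. For every $d$, every $D$ and every distribution on a sphere, we find its mean and all its higher moments up to universal constants. The answer is given by the Frobenius and operator norms of a second-moment matrix, computed after an optimally chosen part of the distribution is discarded.

The upper bound holds for arbitrary $X$, with no moment assumptions. The lower bound extends as well, losing a factor of the order of the number of dyadic scales on which the norm of $X$ lives. In terms of eccentricity alone, the optimal rate is $(\mathrm{ecc}(X)d/D)^{1/2}$, and the true error can be as small as the square of this.

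## 1 Introduction

Fix a random vector $X\in\mathbb R^D$, and write $R=|X|/\sqrt D$ and $U=X/|X|$. Draw a $d\times D$ matrix $\Theta$ of independent standard normals, and let $F_\Theta$ be the law, for that matrix, of
$$\frac1{\sqrt D}\Theta X=R\,\Theta U.$$
The mean of the random measure $F_\Theta$ is the scale-mixture $\overline F=\mathbb E\,N(0,R^2I_d)$. We study the discrepancy
$$\Delta=\sup_{\text{balls }B\subset\mathbb R^d}|F_\Theta(B)-\overline F(B)|.$$

Let $\lambda_{max}$ be the top eigenvalue of $\mathbb EXX^T$, let $\sigma_\epsilon>0$ satisfy $\mathbb P[R<\sigma_\epsilon]\le\epsilon$, and put $\mathrm{ecc}(X)=\lambda_{max}/\sigma_\epsilon^2$. Theorem 11 of Dasgupta, Hsu and Verma (2006) says, roughly, that most $\Theta$ have
$$\Delta\le\widetilde O\left(\frac{\mathrm{ecc}(X)\,d^2}{D}\right)^{1/4}.\tag{1}$$

We replace (1) by a two-sided estimate. It is simplest when $|X|$ is constant. For every such $X$, and all $d$ and $D$,
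$$\mathbb E\Delta\ \asymp\ \inf_{\omega}\Big\{\mathbb E[1-\omega]+\sqrt d\,\big|\mathbb E[\omega U]\big|+\sqrt d\,\big\|\mathbb E[\omega UU^T]\big\|_F+d\,\big\|\mathbb E[\omega UU^T]\big\|_{op}\Big\}.\tag{2}$$
Here $\omega=\omega(X)\in[0,1]$ is the fraction of mass retained at each point, and $\asymp$ means equality up to universal constants. Replacing $d$ by $d+q$ gives the $L^q$ norm of $\Delta$.

Theorem 8 treats general $X$. The second term of (2) then becomes the supremum of an explicit Gaussian process, which can be dropped if $X$ is symmetric. The upper bound always holds. The lower bound loses a factor $\log 2K$ if $R$ varies by a factor $K$; we do not determine the exact order when $R$ is spread over unboundedly many scales.

### Implications

The first consequence is the optimal form of (1). With probability at least $1-e^{-t}$,
$$\Delta\le\epsilon+C\sqrt{\frac{\mathrm{ecc}(X)\,(d+t)}{D}}\tag{3}$$
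(Corollary 9). Accuracy of order $\epsilon$ therefore needs only $D\gtrsim\mathrm{ecc}(X)d/\epsilon^2$, where (1) asks for $\mathrm{ecc}(X)d^2/\epsilon^4$ times logarithms. The same bound holds over all ellipsoids, with $d^2$ in place of $d$.

The second is that eccentricity does not determine the error. The rate (3) is that of an independent sample of size $D/\mathrm{ecc}(X)$, and a projection can be quadratically more accurate than such a sample. Even the full covariance matrix is not enough. In Section 2, two distributions with the same covariance and the same norm have $\mathbb E\Delta\asymp1$ and $\mathbb E\Delta\asymp D^{-1/3}$.

The third is a necessary and sufficient condition that allows $d$ to grow. When $\log R$ is tight, $\Delta\to0$ exactly when one can discard mass $o(1)$ so that the second-moment matrix of the remaining directions has operator norm $o(1/d)$ (Corollary 10).

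### Previous work

The study of typical projections goes back to Sudakov (1978) and Diaconis and Freedman (1984), and was continued by von Weizsäcker (1997) and Bobkov (2003). For fixed $d$, Dümbgen and Zerial (2011) found necessary and sufficient conditions for weak convergence. For growing $d$, Meckes (2012) treated the bounded-Lipschitz distance, and Reeves (2017) the quadratic Wasserstein distance and relative entropy. In those distances $d$ can be at most logarithmic in $D$ in the worst case. For balls and general $X$, we know of no published improvement on (1) for growing $d$.

Much more is known for $d=1$. Bobkov, Chistyakov and Götze (2018, 2020, 2023) proved Kolmogorov bounds of order $(\log D)/\sqrt D$ and $(\log D)/D$ under moment and correlation conditions, as well as some two-sided bounds. For isotropic log-concave $X$, Hu (2026) and Klartag (2026) obtained the rate $1/D$ in the Wasserstein and Kolmogorov distances. These papers project on a uniform unit vector. Our results, including the lower bounds, concern the Gaussian matrix used by Dasgupta, Hsu and Verma.

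Several ideas in our proof come from elsewhere.

- The expression $\sqrt d\|M\|_F+d\|M\|_{op}$ is what the inequality of Hanson and Wright (1971) gives for $\|\Theta M\Theta^T-(\operatorname{tr}M)I\|_{op}$. Its counterpart for functions with bounded Hessian is second-order concentration (Adamczak and Wolff, 2015; Bobkov, Chistyakov and Götze, 2017).
- To reach indicator functions we use Brownian martingales, in the spirit of Lehec's (2013) proof of the Brascamp–Lieb inequality.
- Stopping a chaining argument at different levels for different points is the method of Ossiander (1987).
- The lower bound uses a minimax argument for trimming, as in Steinhardt, Charikar and Valiant (2018), and the second-moment method for a hidden direction, as in Perry et al. (2018).

## 2 Examples

In these examples $R$ is constant and $\mathbb EU=0$, so (2) applies. We take $d<D$.

### 2.1 Discrete distributions

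Suppose $X$ lies in a $k$-dimensional subspace. If mass $m$ is retained, then $\mathbb E[\omega UU^T]$ has trace $m$, so its Frobenius norm is at least $m/\sqrt k$. Hence $\mathbb E\Delta\gtrsim\min(1,\sqrt{d/k})$. If $X$ is also isotropic in the subspace, the choices $\omega=1$ and $\omega=0$ match this bound, and likewise for all moments:
$$\|\Delta\|_q\asymp\min\Big(1,\sqrt{(d+q)/k}\Big).$$
The centered simplex, the cross-polytope and the cube thus all have $\mathbb E\Delta\asymp\sqrt{d/D}$, and no distribution on a sphere does better. For general $k$ we have $\mathrm{ecc}(X)=D/k$, so the square-root term in (3) is optimal in all its parameters.

### 2.2 Clustered data

Let $Z$ be uniform on the unit sphere of $e_1^\perp$, let $0\le a\le1/2$, and let $U=\pm\sqrt a\,e_1+\sqrt{1-a}\,Z$ with an independent fair sign. Every point has $\langle U,e_1\rangle^2=a$, so retaining mass $m$ leaves operator norm at least $am$. Therefore
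$$\mathbb E\Delta\asymp\min\Big(1,\ da+\sqrt{d/D}\Big).$$
Take $d=D^{1/3}$ and $a=D^{-2/3}$. Then (1) is vacuous, (3) gives $D^{-1/6}$, and the true order is $D^{-1/3}$.

### 2.3 Outliers

Now let $U=\pm e_1$ with total probability $a$, and $U=Z$ otherwise. The covariance is the same as in Section 2.2. Discarding the two atoms costs $a$, and retaining mass $a'$ on them costs at least $(a-a')+da'\ge a$. Therefore
$$\mathbb E\Delta\asymp a+\sqrt{d/D}.$$
With $d=D^{1/3}$ and $a=D^{-1/3}$ this is of order $D^{-1/3}$, while the clustered distribution has discrepancy of order one.

## 3 Proof

### 3.1 Preliminaries

The constants $C,c$, and those implicit in $\lesssim$, are universal. We write $|\cdot|$ for the Euclidean norm of vectors and of $d\times D$ matrices. The norm $\|\cdot\|_q$ is the $L^q$ norm of a random variable, or of the length of a random vector, and $q\ge2$ unless stated otherwise. The vector $G$ has law $\gamma=N(0,I_d)$. A *quadratic* is a polynomial on $\mathbb R^d$ of degree at most two, and $\|P\|_\gamma$ is its $L^2(\gamma)$ norm.

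We use four standard results.

- **(G)** If $\Phi$ is a locally Lipschitz function of a standard Gaussian vector, then $\|\Phi-\mathbb E\Phi\|_q\lesssim\sqrt q\,\|\nabla\Phi\|_q$ (Pisier, 1986).
- **(BDG)** A continuous martingale started at zero satisfies $\|\mathcal M_t\|_q\lesssim\sqrt q\,\|\langle\mathcal M\rangle_t^{1/2}\|_q$ (Carlen and Krée, 1991).
- **(CW)** A nonzero quadratic satisfies $\gamma\{|P|\le\eta\|P\|_\gamma\}\lesssim\sqrt\eta$ (Carbery and Wright, 2001).
- **(VC)** A class of $[-1,1]$-valued functions whose subgraphs have VC dimension at most $k$ has $L^1$ covering numbers at most $(C/\epsilon)^{Ck}$ under every probability measure (Haussler, 1995). The positivity sets of an $n$-dimensional space of functions have VC dimension at most $n$ (Dudley, 1978). A family of sets defined by a fixed Boolean formula of polynomial inequalities in the point and the parameters has finite VC dimension (Goldberg and Jerrum, 1995).

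Combining (CW), at $\eta=(\|P'\|_\gamma/\|P\|_\gamma)^{2/3}$, with Markov's inequality gives
$$\gamma\{|P|\le|P'|\}\lesssim\big(\|P'\|_\gamma/\|P\|_\gamma\big)^{1/3}.\tag{4}$$
For a family of at most $e^{Cq}$ random variables, bounding a maximum of $q$th powers by their sum gives
$$\big\|\max_i|Z_i|\big\|_q\lesssim\max_i\|Z_i\|_q.\tag{5}$$
If $\varphi(y)=\mathbb P[y+\sigma G\in A]$, then $\sigma\nabla\varphi=\mathbb E[1_A(y+\sigma G)G]$ and $\sigma^2\nabla^2\varphi=\mathbb E[1_A(y+\sigma G)(GG^T-I)]$. Pairing with a unit vector or matrix and applying Hölder's inequality,
$$|\nabla\varphi|\le2\varphi^{3/4}/\sigma,\qquad\|\nabla^2\varphi\|_F\le\sqrt{2\varphi}/\sigma^2.\tag{6}$$

Let $\Omega=\mathbb R^D\setminus\{0\}$, and let $\pi_X$ be the law of $X$ restricted to $\Omega$. Throughout, $\pi$ is a measure with $0\le\pi\le\pi_X$. For $x\in\Omega$ write $r=|x|/\sqrt D$ and $u=x/|x|$. (Lemmas 1–4 use only that $u$ is a measurable unit vector.) Define
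$$M=M_\pi=\int uu^Td\pi,\qquad w(x)=u^TMu,\qquad\mathcal E_p(\pi)=\sqrt p\,\|M\|_F+p\,\|M\|_{op}.$$
Note that $w\le\|M\|_{op}$ and $\int w\,d\pi=\|M\|_F^2$.

For bounded measurable $f:\Omega\times\mathbb R^d\to\mathbb R$, put
$$S(f)=\int f(x,\Theta u)\,d\pi,\qquad V(f)=\mathbb E[S(f)\Theta]=\int\mathbb E[f(x,G)G]\,u^Td\pi.$$
The *linear part* of $S(f)$ is $L(f)=\langle\Theta,V(f)\rangle$, and its *nonlinear part* is $N(f)=S(f)-\mathbb ES(f)-L(f)$.

**Lemma 1**

*(a) For $g:\Omega\to\mathbb R^d$ and an orthogonal projection $\Pi$ of $\mathbb R^D$,*
$$\Big|\int g\,(\Pi u)^Td\pi\Big|^2\le\|\Pi M\Pi\|_{op}\int|g|^2d\pi.$$

*(b) For symmetric $d\times d$ matrices $H_x$, the self-adjoint operator $\mathcal H\Xi=\int H_x\Xi uu^Td\pi$ on $d\times D$ matrices satisfies*
$$\|\mathcal H\|_{op}\le\|M\|_{op}\sup_x\|H_x\|_F,\qquad\|\mathcal H\|_F^2\le\int w\|H_x\|_F^2\,d\pi.$$

*(c) With $n_x^2=\mathbb Ef(x,G)^2$, we have $|V(f)|^2\le\|M\|_{op}\int n_x^2\,d\pi$ and $\|N(f)\|_2^2\le\int wn_x^2\,d\pi$.*

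*(d) For $E\subset\Omega$, we have $\|M_{\pi|_E}\|_F^2\le\int_Ew\,d\pi$.*

*Proof.* For (a), pair with a unit matrix $\Xi$ and use Cauchy–Schwarz together with $\int|\Xi\Pi u|^2d\pi\le\|\Pi M\Pi\|_{op}$. The first bound in (b) follows in the same way, and the first bound in (c) follows from (a). Next, for any $h\ge0$,
$$\iint\langle u,u'\rangle^2h(x)h(x')\,d\pi\,d\pi\le\int wh^2d\pi.$$
This finishes (b), since $\|\mathcal H\|_F^2=\iint\langle u,u'\rangle^2\langle H_x,H_{x'}\rangle\,d\pi\,d\pi$. It also finishes (c): if $f_j$ is the degree-$j$ Hermite component of $f$, then
$$\|N(f)\|_2^2=\sum_{j\ge2}\iint\langle u,u'\rangle^j\,\mathbb E[f_j(x,G)f_j(x',G)]\,d\pi\,d\pi.$$
For (d), $\operatorname{tr}(M_{\pi|_E}^2)\le\operatorname{tr}(MM_{\pi|_E})=\int_Ew\,d\pi$. ∎

### 3.2 Overview

The linear part is a Gaussian process, so the work lies in the nonlinear part.

1. For a single set, we bound the nonlinear part by $\mathcal E_q(\pi)$ in $L^q$, with no loss from smoothing.
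2. Chaining this bound directly would lose a logarithm, because the term $q\|M\|_{op}$ does not shrink with the set. We show that it does shrink for a thin neighborhood of a quadric, provided we use only points where $w$ is small.
3. We chain over all quadrics, stopping each point $x$ at a level determined by $w(x)$. Points that stop early carry little mass, and we bound their remaining error directly.
4. For the lower bound, duality turns the best trimming into a quadratic form. We then find a direction of $\mathbb R^d$ in which this form inflates the variance of the projection.

### 3.3 Concentration for a single set

**Lemma 2** *Let $f(x,z)=1(z\in A_x)$ and $v=\int w\,\gamma(A_x)\,d\pi$. Then*
$$\|N(f)\|_q\lesssim\sqrt{qv}+q\|M\|_{op}\le\mathcal E_q(\pi).$$

*Proof.* Write $\kappa=\|M\|_{op}$. Let $\Theta_t$ be a standard matrix Brownian motion with $\Theta_1=\Theta$. Let $\varphi_t,g_t,H_t$ be the value, gradient and Hessian of $y\mapsto\mathbb P[y+\sqrt{1-t}\,G\in A_x]$ at $y=\Theta_tu$. By Itô's formula and (6),
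$$d\varphi_t=\langle g_t,d\Theta_t\,u\rangle,\qquad dg_t=H_t\,d\Theta_t\,u,\qquad(1-t)\|H_t\|_F\le\sqrt2.$$
Fix $\tau<1$. On $[0,\tau]$ all these processes are bounded, so stochastic integrals commute with integration against $\pi$. With $W_t=\int(g_t-g_0)u^Td\pi$,
$$\mathbb E[N(f)\mid\Theta_t,\ t\le\tau]=\int_0^\tau\langle W_t,d\Theta_t\rangle.\tag{7}$$
We bound in turn
$$Y_1=\int w\int_0^\tau|g_t|^2dt\,d\pi,\qquad Y_2=\int w\int_0^\tau(\tau-t)\|H_t\|_F^2\,dt\,d\pi,\qquad Y_3=\int_0^\tau|W_t|^2dt.$$

Each step uses the same observation. Suppose $Y,Y'\ge0$ are bounded, $Y\le Y'+\mathcal M_\tau$, and $\langle\mathcal M\rangle_\tau\lesssim\kappa^2(Y+Y')$. Then (BDG) gives
$$\|Y\|_q\le\|Y'\|_q+C\sqrt q\,\kappa\,(\|Y\|_q+\|Y'\|_q)^{1/2},$$
and hence $\|Y\|_q\lesssim\|Y'\|_q+q\kappa^2$.

Itô's formula for $\varphi_t(1-\varphi_t)$ gives
$$Y_1\le v+\int_0^\tau\Big\langle\int w(1-2\varphi_t)g_tu^Td\pi,\ d\Theta_t\Big\rangle.$$
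By Lemma 1(a) and $w\le\kappa$, this martingale has quadratic variation at most $\kappa^2Y_1$.

Itô's formula for $(\tau-t)|g_t|^2$ gives
$$Y_2\le Y_1-2\int_0^\tau(\tau-t)\Big\langle\int wH_tg_tu^Td\pi,\ d\Theta_t\Big\rangle,$$
and here the quadratic variation is at most $8\kappa^2Y_1$.

Finally, $W_0=0$ and $dW_t=\mathcal H_t\,d\Theta_t$, with $\mathcal H_t$ as in Lemma 1(b). Itô's formula for $(\tau-t)|W_t|^2$ gives
$$Y_3=\int_0^\tau(\tau-t)\|\mathcal H_t\|_F^2\,dt+2\int_0^\tau(\tau-t)\langle\mathcal H_tW_t,d\Theta_t\rangle.$$
By Lemma 1(b), the first term is at most $Y_2$ and the second has quadratic variation at most $8\kappa^2Y_3$.

Three applications of the observation yield $\|Y_3\|_q\lesssim v+q\kappa^2$. Apply (BDG) to (7) and let $\tau\to1$. ∎

### 3.4 Thin sets

Any quadratic can be written as
$$P(z)=\alpha(z^TQz-\operatorname{tr}Q)+\beta\langle b,z\rangle+c_0,\tag{8}$$
with $Q$ symmetric, $\|Q\|_F=|b|=1$ and $\alpha,\beta\ge0$. If $\alpha$ or $\beta$ vanishes, we use a fixed choice of $Q$ or $b$. Then $\|P\|_\gamma^2=2\alpha^2+\beta^2+c_0^2$. Define
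$$\xi_P(y,a)=|Qy|^2+\langle b,y\rangle^2+|y^TQy-a\operatorname{tr}Q|.$$

**Lemma 3** *For a measurable family of quadratics $P_x$ and an orthogonal projection $\Pi$,*
$$\Big\|\int\xi_{P_x}(\Theta\Pi u,|\Pi u|^2)\,d\pi\Big\|_q\lesssim\int|\Pi u|^2d\pi+q\|M\|_{op}.$$

*Proof.* Write $m=\int|\Pi u|^2d\pi$ and $\kappa=\|M\|_{op}$. Let $Z$ be the integral of the first two terms of $\xi$, and $Z'$ the integral of the third. We have $\mathbb EZ=2m$, and $\sqrt Z$ is a $\sqrt{2\kappa}$-Lipschitz function of $\Theta$. So (G) gives $\|Z\|_q\lesssim m+q\kappa$. Also $\mathbb EZ'\le\sqrt2\,m$, and $|\nabla Z'|\le2\sqrt{\kappa Z}$ almost everywhere by Lemma 1(a). So (G) gives $\|Z'\|_q\lesssim m+\sqrt{q\kappa(m+q\kappa)}$. ∎

The next lemma supplies the gain that makes the chain summable. Its proof is in the appendix.

**Lemma 4** *Suppose $\|M\|_{op}\le\kappa$, $\|M\|_F^2\le q\kappa^2$ and $0<\theta\le1$. Let $f(x,z)=1(z\in A_x)$, where $A_x$ is empty if $w(x)>\theta\kappa$, and otherwise*
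$$A_x\subset\{|P_x|\le|P'_x|\}$$
*for measurable families of quadratics with $\|P_x\|_\gamma=1$ and $\|P'_x\|_\gamma\le\theta^7$. Then $\|N(f)\|_q\lesssim\sqrt\theta\,q\kappa$.*

### 3.5 A uniform bound for all quadrics

Let $\mathcal V$ be an $n$-dimensional linear space of quadratics. For $P\in\mathcal V$, put $f_P(x,z)=1(P(rz)>0)$. Open balls come from the span of $1,z_1,\dots,z_d,|z|^2$, for which $n=d+2$.

Adding at most three dimensions, which affects only constants, we assume that $\mathcal V$ contains $1$, $z_1$ and $|z|^2$. Each $P$ is then a limit of quadratics $P_j\le P$ from a fixed countable dense subset of $\mathcal V$, and $f_{P_j}\to f_P$ pointwise. The suprema below are therefore measurable.

For $P\ne0$, let $P_r$ be the quadratic $z\mapsto P(rz)$, normalized so that $\|P_r\|_\gamma=1$. Let $\mathcal V_2$ and $\mathcal V_1$ be the spaces formed by the first and second terms of (8) as $P$ ranges over $\mathcal V$. Each has dimension at most $n$. We can write
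$$P_r=\lambda_2(r)h_2+\lambda_1(r)h_1+\lambda_0(r).\tag{9}$$
Here $h_i\in\mathcal V_i$ are unit vectors that do not depend on $r$, and $(\lambda_2,\lambda_1,\lambda_0)$ is the normalization of $(t_1r^2,\ t_2r,\ t_3+t_4r^2)$ for some $t\in\mathbb R^4$.

**Lemma 5** *Let $\nu$ be a probability measure on $(0,\infty)$, and let $0<\epsilon,\eta\le1$. There is a set $\mathcal N\subset\mathcal V\setminus\{0\}$ with $\log|\mathcal N|\lesssim n\log(2/\epsilon)+\log(2/\eta)$ such that each nonzero $P\in\mathcal V$ has some $\tilde P\in\mathcal N$ with*
$$\nu\{r:\|P_r-\tilde P_r\|_\gamma>\epsilon\}\le\eta.$$

*Proof.* Partition the unit spheres of $\mathcal V_1$ and $\mathcal V_2$ into at most $(C/\epsilon)^n$ cells of diameter $\epsilon/5$. The condition $\lambda_i(r)>s$ is a fixed Boolean formula of polynomial inequalities in $(r,s,t)$. By (VC), the possible functions $\lambda_i$ can therefore be partitioned into $(C/\epsilon\eta)^C$ cells of $L^1(\nu)$ diameter $\epsilon\eta/15$. Choose one quadratic for each combination of five cells that occurs. Markov's inequality, applied to each $\lambda_i$, gives the claim. ∎

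**Theorem 6** *For every $\pi\le\pi_X$ and $p\ge\max(n,2)$,*
$$\Big\|\sup_{P\in\mathcal V}|N(f_P)|\Big\|_p\lesssim\mathcal E_p(\pi),\qquad\Big\|\sup_{P\in\mathcal V}|L(f_P)|\Big\|_p\lesssim\sqrt{p\|M\|_{op}}.$$

*Proof.* By Lemma 1(c), the variance of $L(f_P)-L(f_{P'})$ is at most $\|M\|_{op}\,\overline F(\{P>0\}\triangle\{P'>0\})$. The second bound thus follows from (VC), Dudley's entropy integral and (G).

For the first, assume $\pi\neq0$ and put $\kappa=\mathcal E_p(\pi)/p$. Then $\|M\|_{op}\le\kappa$ and $\|M\|_F^2\le p\kappa^2$. For $k\ge0$ set
$$\theta_k=2^{-k},\qquad q_k=(k+1)p,\qquad\Omega_k=\{w\le\theta_k\kappa\},\qquad\Lambda_k=\Omega_k\setminus\Omega_{k+1}.$$
Then $\Omega_0=\Omega$, and Markov's inequality gives
$$\pi(\Omega\setminus\Omega_k)\le p\kappa/\theta_k,\qquad\pi(\Lambda_k)\le2p\kappa/\theta_k.\tag{10}$$
Almost every $u$ lies in the range of $M$, so $w$ is bounded away from zero almost everywhere. In particular, finitely many of the layers $\Lambda_k$ carry all of $\pi$.

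Apply Lemma 5 with $\epsilon=\theta_{k+2}^9$ and $\eta=\theta_k^2/p$, taking $\nu$ to be the law of $r$ under $w\,d\pi/\|M\|_F^2$. We obtain nets $\mathcal N_k$ of size $e^{Cq_k}$. Each $P\ne0$ has approximants $P^k\in\mathcal N_k$ such that
$$E_k=\{x:\|P_r-P^k_r\|_\gamma>\theta_{k+2}^9\}\quad\text{satisfies}\quad\int_{E_k}w\,d\pi\le\theta_k^2\kappa^2.\tag{11}$$
Write $f=f_P$ and $f_k=f_{P^k}$, and decompose
$$f=f_0+\sum_{k\ge1}1_{\Omega_k}(f_k-f_{k-1})+\rho,\qquad\rho=\sum_{k\ge0}1_{\Lambda_k}(f-f_k).$$
By Lemma 2 and (5), $f_0$ contributes at most $Cp\kappa$. We show that every other level-$k$ term contributes at most $C\sqrt{\theta_k}\,q_k\kappa$ to the $L^p$ norm of the supremum over $P$. These bounds sum to $Cp\kappa$.

*The links.* For $k\ge1$, let $E=\{x:\|P^k_r-P^{k-1}_r\|_\gamma>\theta_k^7\}$. This set depends only on the pair $(P^k,P^{k-1})$. It is contained in $E_k\cup E_{k-1}$, so $\int_Ew\,d\pi\le5\theta_k^2\kappa^2$.

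The function $f_k-f_{k-1}$ is a difference of two indicators, each supported in $\{|P_r^k|\le|P^k_r-P^{k-1}_r|\}$. On $\Omega_k\setminus E$ apply Lemma 4. On $\Omega_k\cap E$ apply Lemma 2 to the measure $\pi|_E$, using Lemma 1(d). Together these give
$$\big\|N\big(1_{\Omega_k}(f_k-f_{k-1})\big)\big\|_{q_k}\lesssim\sqrt{\theta_k}\,q_k\kappa.$$
By (5), the same bound holds for the maximum over all pairs that occur.

For the remainder we use $|N(\rho)|\le|L(\rho)|+S(|\rho|)+\mathbb ES(|\rho|)$. The supremum of the last term is at most $\mathbb E\sup_PS(|\rho|)$, so it suffices to treat the first two.

*The term $L(\rho)$.* By (4), (11) and the lower bound on $w$, we have $f_k\to f$ in $L^2(\pi\otimes\gamma)$. Hence
$$L(\rho)=\sum_{k\ge1}L\big(1_{\Omega\setminus\Omega_k}(f_k-f_{k-1})\big).$$
With $E$ as above, $\pi(E\setminus\Omega_k)\le5\theta_k\kappa$. By Lemma 1(c), (4) and (10), the $k$th term is Gaussian with variance at most
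$$C\kappa\big(\theta_k\kappa+\theta_k^{7/3}\,p\kappa/\theta_k\big)\lesssim\theta_kp\kappa^2.$$
It too depends only on the pair, so (5) gives the required bound.

*The term $S(|\rho|)$.* Put $s_k(x,z)=1_{\Lambda_k}(x)\,1(|P^k_r(z)|\le\theta_k^7)$. On $\Lambda_k$,
$$|f-f_k|\le s_k+\theta_k^{-7}|P_r-P^k_r|.$$
By (9), $P_r-P_r^k$ lies in a subspace of $\mathcal W=\mathcal V_2\oplus\mathcal V_1\oplus\mathbb R$ that has dimension at most five and does not depend on $r$. Off $E_k$, its coefficients in an orthonormal basis of that subspace are at most $\theta_k^9$ in absolute value. Therefore
$$S(1_{\Lambda_k}|f-f_k|)\le\pi(\Lambda_k\cap E_k)+S(s_k)+5\theta_k^2Z_k,$$
where
$$Z_k=\sup_{h\in\mathcal W,\ \|h\|_\gamma=1}\int_{\Lambda_k}|h(\Theta u)|\,d\pi.$$
We bound the three terms.

- By (11), $\pi(\Lambda_k\cap E_k)\le2\theta_k\kappa$.
- By (CW) and (10), $\mathbb ES(s_k)\lesssim\theta_kp\kappa$. Lemma 1(c) then gives $|V(s_k)|^2\lesssim\theta_kp\kappa^2$, and Lemma 4 with the constant $P'_x=\theta_k^7$ bounds $N(s_k)$. So $\|S(s_k)\|_{q_k}\lesssim\sqrt{\theta_k}\,q_k\kappa$. Since $s_k$ depends only on $P^k$, (5) applies.
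- $Z_k$ is the supremum of a seminorm over a sphere, so it is at most twice the maximum over a $1/2$-net of size $5^{2n+1}$. A unit vector $h$ satisfies $|h(z)|\le2+\xi_h(z,1)$. Lemma 3 for $\pi|_{\Lambda_k}$, with (5) and (10), gives $\|Z_k\|_p\lesssim p\kappa/\theta_k$.

All three contributions are within the required bound. ∎

### 3.6 The lower bound

Define the trimmed version of $\mathcal E_p$ by
$$T_p(\pi)=\inf_{0\le\pi'\le\pi}\big\{(\pi-\pi')(\Omega)+\mathcal E_p(\pi')\big\}.$$
It is subadditive in $\pi$ and at most $\pi(\Omega)$. It increases with $p$, and $T_{2p}\le2T_p$.

**Theorem 7** *Let $X$ be arbitrary, let $s>0$, and let $\pi$ be the restriction of $\pi_X$ to $\{s\le r<2s\}$. Then $\|\Delta\|_q\gtrsim T_{d+q}(\pi)$.*

*Proof.* It suffices to bound $T_d(\pi)$ and $T_q(\pi)$ separately.

*Duality.* For $Y\succeq0$, put $\mathcal I(Y)=\int\min(1,u^TYu)\,d\pi$. This is monotone and subadditive in $Y$. We have $\mathcal E_p(\pi')=\max\operatorname{tr}((Y_1+Y_2)M_{\pi'})$, the maximum being over $Y_1,Y_2\succeq0$ with $\|Y_1\|_F^2\le p$ and $\operatorname{tr}Y_2\le p$.

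Write $\pi'=\omega\pi$, where $\omega$ ranges over the weak\*-compact convex set $\{0\le\omega\le1\}$. The objective is affine and continuous in each of $\omega$ and $(Y_1,Y_2)$, so the minimax theorem gives $T_p(\pi)=\max\mathcal I(Y_1+Y_2)$.

The eigenvalues of $Y_1$ that exceed $1$ sum to at most $p$, and we move that part of $Y_1$ into $Y_2$. It remains to show $\mathcal I(Y)\lesssim\|\Delta\|_q$ for $p\in\{d,q\}$ and for $Y\succeq0$ of either of two types:
$$\text{(I)}\quad\|Y\|_{op}\le1,\ \ \|Y\|_F^2\le p;\qquad\qquad\text{(II)}\quad\operatorname{tr}Y\le2p.$$

*A test function.* For a unit vector $v\in\mathbb R^d$, and with $\lambda=r^2/s^2$, let
$$J(v)=\int e^{-\langle v,z\rangle^2/2s^2}\,d(\overline F-F_\Theta)=\int\Big[(1+\lambda)^{-1/2}-e^{-\lambda\langle\Theta^Tv,u\rangle^2/2}\Big]d\pi_X.$$
The test function is an average of indicators of slabs. A slab is a difference of two half-spaces, and half-spaces are obtained from balls by monotone limits. Hence $|J(v)|\le2\Delta$ for all $v$ simultaneously.

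Let $\psi_Y$ be the density of $N(0,I+Y)$ with respect to $N(0,I)$ on $\mathbb R^D$. For fixed $v$,
$$\mathbb E[\psi_Y(\Theta^Tv)J(v)]=\int\Big[(1+\lambda)^{-1/2}-(1+\lambda+\lambda u^TYu)^{-1/2}\Big]d\pi_X\gtrsim\mathcal I(Y).\tag{12}$$
The inequality holds because the integrand is nonnegative everywhere and $1\le\lambda\le4$ under $\pi$.

*Case 1: $p=q$, either type.* Let $\beta=1/(q-1)\le2/q$, and let $y_i$ be the eigenvalues of $Y/8$. Then $\beta y_i\le1/2$ and $\sum_i\min(y_i,y_i^2)\le q/4$. A Gaussian integral gives
$$\mathbb E\,\psi_{Y/8}(\Theta^Tv)^{1+\beta}=\prod_i(1+y_i)^{-\beta/2}(1-\beta y_i)^{-1/2}.$$
The logarithm of the $i$th factor is at most
$$\tfrac12\big[\beta(y_i-\log(1+y_i))+\beta^2y_i^2\big]\le\beta\min(y_i,y_i^2),$$
so the product is at most $e^{1/2}$. The exponents $1+\beta$ and $q$ are conjugate. Hölder's inequality in (12) therefore gives $\mathcal I(Y)\le8\,\mathcal I(Y/8)\lesssim\|\Delta\|_q$.

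This also settles $p=d$ when $d=1$, so we now assume $d\ge2$.

*Case 2: $p=d$, type I.* Let $y_i\le1/2$ be the eigenvalues of $Y/2$. Let $v,v'$ be independent uniform unit vectors, and put $\Psi(\Theta)=\mathbb E_v\,\psi_{Y/2}(\Theta^Tv)$. Averaging (12) over $v$ gives $\mathcal I(Y)\lesssim\|\Psi\|_2\|\Delta\|_2$. Another Gaussian integral gives
$$\|\Psi\|_2^2=\mathbb E_{v,v'}\prod_i\big(1-\langle v,v'\rangle^2y_i^2\big)^{-1/2}\le\mathbb E\,e^{d\langle v,v'\rangle^2/4}\le\sqrt2.$$
The last step holds because the even moments of $\sqrt d\,\langle v,v'\rangle$ are at most those of a standard normal.

*Case 3: $p=d$, type II.* Fix a unit vector $e\in\mathbb R^D$ and take $v=\Theta e/|\Theta e|$. With $t=\langle e,u\rangle$,
$$\langle v,\Theta u\rangle=t\,|\Theta e|+\sqrt{1-t^2}\,G_1,$$
where $G_1$ is standard normal and independent of $\Theta e$. Integrating over $G_1$ and then over $\Theta e$,
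$$\mathbb EJ(v)=\int(1+\lambda)^{-1/2}\Big[1-\Big(1-\frac{\lambda t^2}{1+\lambda}\Big)^{(d-1)/2}\Big]d\pi_X\gtrsim\int\min(1,d\langle e,u\rangle^2)\,d\pi.$$

By monotonicity we may assume $\operatorname{tr}Y=2d$. Write $Y=\sum_iy_ib_ib_i^T$ with the $b_i$ orthonormal. Choose the unit vector $e=\sum_i\pm\sqrt{y_i/2d}\;b_i$ with independent fair signs. Then $d\langle e,u\rangle^2$ has mean $u^TYu/2$, and its second moment is at most three times the square of its mean. By the Paley–Zygmund inequality,
$$\mathbb E_e\min(1,d\langle e,u\rangle^2)\gtrsim\min(1,u^TYu).$$
Hence $\mathcal I(Y)\lesssim\mathbb E\Delta$. ∎

### 3.7 The exact order

For $\pi\le\pi_X$, let
$$\ell_\pi=\sup_{\text{balls }B}\Big|\int\big\langle\mathbb E[1(rG\in B)\,G],\ \Theta u\big\rangle\,d\pi\Big|$$
be the supremum of the linear part, and define
$$\Gamma_q(X)=\inf_{0\le\pi\le\pi_X}\Big\{(\pi_X-\pi)(\Omega)+\|\ell_\pi\|_q+\sqrt{d+q}\,\|M_\pi\|_F+(d+q)\|M_\pi\|_{op}\Big\}.$$
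If $X$ is symmetric, the term $\ell_\pi$ can be omitted: symmetrizing $\pi$ makes it vanish and leaves the other terms unchanged.

**Theorem 8** *Let $X$ be any random vector in $\mathbb R^D$, and let $d\ge1$ and $q\ge2$.*

*(a) $\|\Delta\|_q\le C\,\Gamma_q(X)$. In particular, $\mathbb P_\Theta[\Delta>eC\,\Gamma_q(X)]\le e^{-q}$.*

*(b) For all $s>0$ and $K\ge1$,*
$$\Gamma_q(X)\lesssim\log(2K)\,\|\Delta\|_q+\mathbb P\big[R\notin\{0\}\cup[s,Ks]\big].$$

*(c) If $|X|$ is a positive constant, then, with $p=d+q$,*
$$\|\Delta\|_q\asymp\inf_{0\le\omega\le1}\Big\{\mathbb E[1-\omega]+\sqrt p\,\big|\mathbb E[\omega U]\big|+\sqrt p\,\big\|\mathbb E[\omega UU^T]\big\|_F+p\,\big\|\mathbb E[\omega UU^T]\big\|_{op}\Big\}.$$
*The same formula with $p=d$ gives the order of $\mathbb E\Delta$.*

*Proof.* The measure $\pi_X-\pi$ contributes at most its total mass to $|F_\Theta(B)-\overline F(B)|$. The measure $\pi$ contributes a linear and a nonlinear part. So Theorem 6, with $n=d+2$ and $p=d+q$, gives
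$$\|\Delta-\ell_\pi\|_q\le(\pi_X-\pi)(\Omega)+C\,\mathcal E_{d+q}(\pi).\tag{13}$$
This proves (a).

Using (13) to bound $\|\ell_\pi\|_q$ instead, we get $\Gamma_q(X)\le\|\Delta\|_q+CT_{d+q}(\pi_X)$. Cover $[s,Ks]$ by $O(\log2K)$ disjoint intervals of the form $[s',2s')$. Apply Theorem 7 to each, discard the remaining mass, and use subadditivity of $T_{d+q}$. This proves (b).

For (c), parts (a) and (b) give $\|\Delta\|_q\asymp\Gamma_q(X)$. The vector $\mathbb E[1(rG\in B)G]$ no longer depends on $x$. Its length is at most $1/\sqrt{2\pi}$, and balls increasing to half-spaces approach this length in every direction. Thus $\ell_\pi=|\Theta\int u\,d\pi|/\sqrt{2\pi}$, whose $L^q$ norm is of order $\sqrt{d+q}\,|\int u\,d\pi|$. This proves the formula. It implies $\|\Delta\|_4\lesssim\|\Delta\|_2$, and then $\|\Delta\|_2^3\le\mathbb E\Delta\cdot\|\Delta\|_4^2$ gives $\mathbb E\Delta\asymp\|\Delta\|_2$. Since $d+2\asymp d$, the last claim follows. ∎

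**Corollary 9** *Suppose $X$ has finite second moments and $\mathbb P[R<\sigma_\epsilon]\le\epsilon$. Let $\mathcal V$ be a space of quadratics of dimension $n\geq 1$, and let $t\ge0$. With probability at least $1-e^{-t}$,*
$$\sup_{P\in\mathcal V}\big|F_\Theta\{P>0\}-\overline F\{P>0\}\big|\le\epsilon+C\sqrt{\frac{(n+t)\lambda_{max}}{\sigma_\epsilon^2D}}.$$
*In particular, (3) holds, and*
$$\mathbb P_\Theta[\Delta>2\epsilon]\le\exp\Big\{d-c\,\epsilon^2D\,\frac{\sigma_\epsilon^2}{\lambda_{max}}\Big\}.$$

*Proof.* Restrict $\pi_X$ to $\{r\ge\sigma_\epsilon\}$, which discards mass at most $\epsilon$. Then
$$\|M\|_F^2\le\|M\|_{op}\le\kappa:=\frac{\lambda_{max}}{\sigma_\epsilon^2D}.$$
Put $p=n+t+2$. If $p\kappa>1$ the claim is trivial. Otherwise both bounds in Theorem 6 are $O(\sqrt{p\kappa})$, and Markov's inequality finishes the proof. ∎

**Corollary 10** *Consider a sequence of triples $(X,D,d)$ for which $\log R$ is tight. Then $\Delta\to0$ in probability if and only if there are measures $\pi\le\pi_X$ with $(\pi_X-\pi)(\Omega)\to0$ and $d\,\|M_\pi\|_{op}\to0$.*

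*Proof.* Sufficiency follows from Theorem 8(a), the second bound of Theorem 6, and $\|M_\pi\|_F^2\le\|M_\pi\|_{op}$. Conversely, if $\Delta\to0$ in probability then $\|\Delta\|_2\to0$, because $\Delta\le1$. Theorem 8(b) and tightness then give $\Gamma_2(X)\to0$. ∎

## 4 Appendix: proof of Lemma 4

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue greater than $2\theta\kappa$, and let $\Pi'=I-\Pi$. All integrals below are over $\{w\le\theta\kappa\}$, since $f$ vanishes elsewhere. On this set put
$$a=|\Pi u|^2,\qquad\sigma^2=1-a,\qquad y=\Theta\Pi u,\qquad\varphi_x(y)=\mathbb P_G[y+\sigma G\in A_x].$$
Since $w\ge2\theta\kappa a$, we have $a\le1/2$ and $\int a\,d\pi\le q\kappa/\theta$. Thus at least half the variance of $\Theta u$ survives conditioning on $\Theta\Pi$.

**The conditional probabilities are mostly small.** Define the random set
$$\mathcal B=\{x:\ w(x)\le\theta\kappa,\ \ \xi_{P_x}(y,a)+\xi_{P'_x}(y,a)>\theta^{-2}\}.$$
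By Markov's inequality and Lemma 3,
$$\|\pi(\mathcal B)\|_q\lesssim\theta q\kappa.\tag{14}$$

For $P$ as in (8), the norm $m=\|P(y+\sigma\,\cdot)\|_\gamma$ satisfies
$$m^2=2\sigma^4\alpha^2+\sigma^2|2\alpha Qy+\beta b|^2+\big(\alpha(y^TQy-a\operatorname{tr}Q)+\beta\langle b,y\rangle+c_0\big)^2.$$
Suppose $\xi_P(y,a)\le\theta^{-2}$. Then $m\lesssim\theta^{-2}\|P\|_\gamma$. Reading the three terms in order also gives $\alpha\lesssim m$, $\beta\lesssim m/\theta$ and $|c_0|\lesssim m/\theta^2$, so $m\gtrsim\theta^2\|P\|_\gamma$.

Off $\mathcal B$, the shifted $P_x$ therefore has norm at least $c\theta^2$, and the shifted $P'_x$ has norm at most $C\theta^5$. By (4), there is a universal $C_1$ such that
$$\varphi_x(y)\le\delta:=C_1\theta\qquad\text{for }x\notin\mathcal B.\tag{15}$$

**A decomposition.** Let
$$\Phi=\int\varphi_x(y)\,d\pi=\mathbb E[S(f)\mid\Theta\Pi],\qquad W=\int\nabla\varphi_x(y)\,(\Pi'u)^Td\pi.$$
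Gaussian integration by parts gives $V(f)\Pi=\mathbb E\nabla\Phi$. Hence $N(f)=N_1+N_2+N_3$, where
$$\begin{aligned}
N_1&=\Phi-\mathbb E\Phi-\langle\Theta,\mathbb E\nabla\Phi\rangle,\\
N_2&=\langle\Theta,\ W-V(f)\Pi'\rangle,\\
N_3&=S(f)-\Phi-\langle\Theta,W\rangle.
\end{aligned}$$
Given $\Theta\Pi$, these are the constant, linear and nonlinear parts of $N(f)$ as a function of the independent matrix $\Theta\Pi'$. In particular they are orthogonal. We bound each by $C\sqrt\theta\,q\kappa$ in $L^q$.

**The term $N_3$.** Condition on $\Theta\Pi$, and apply Lemma 2 to the unit vectors $\tilde u=\Pi'u/\sigma$ and the sets $(A_x-y)/\sigma$. The second-moment matrix of $\tilde u$ satisfies $\tilde M\preceq2\Pi'M\Pi'$, so $\|\tilde M\|_{op}\le4\theta\kappa$ and $\|\tilde M\|_F^2\le4q\kappa^2$. By (15), the variance parameter is
$$\tilde v=\int\tilde u^T\tilde M\tilde u\;\varphi_x(y)\,d\pi\le4\delta q\kappa^2+4\theta\kappa\,\pi(\mathcal B).$$
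By (14), $\|\tilde v\|_q\lesssim\theta q\kappa^2$. Therefore
$$\|N_3\|_q\lesssim\sqrt{q\|\tilde v\|_q}+q\theta\kappa\lesssim\sqrt\theta\,q\kappa.$$

**The term $N_2$.** Put $Z=|W-V(f)\Pi'|$. Given $\Theta\Pi$, the variable $N_2$ is centered normal with standard deviation $Z$, so $\|N_2\|_q\lesssim\sqrt q\,\|Z\|_q$. By orthogonality, Lemma 1(c) and (4),
$$\mathbb EZ^2=\mathbb EN_2^2\le\mathbb EN(f)^2\le\int w\,\gamma(A_x)\,d\pi\lesssim\theta q\kappa^2.$$
By (6), $\nabla\varphi_x$ is $C$-Lipschitz. So Lemma 1(a) gives, for any two matrices $\Theta,\hat\Theta$,
$$|W(\Theta)-W(\hat\Theta)|^2\lesssim\theta\kappa\int|(\Theta-\hat\Theta)\Pi u|^2d\pi\le\theta\kappa^2|\Theta-\hat\Theta|^2.$$
Then (G) gives $\|Z\|_q\lesssim\sqrt{\theta q}\,\kappa$, which is the bound we need.

**The term $N_1$.** Fix a smooth function $\zeta$ with $0\le\zeta'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\chi_x=\delta\,\zeta(\varphi_x/\delta)$, and split $\Phi=\Phi_1+\Phi_2$ with
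$$\Phi_1=\int\chi_x(y)\,d\pi,\qquad\Phi_2=\int(\varphi_x-\chi_x)(y)\,d\pi.$$

The Hessian of $\chi_x$ vanishes where $\varphi_x>2\delta$. Elsewhere, (6) gives
$$\|\nabla^2\chi_x\|_F\lesssim\|\nabla^2\varphi_x\|_F+|\nabla\varphi_x|^2/\delta\lesssim\sqrt\delta.$$
The Hessian of $\Phi_1$ is $\Xi\mapsto(\mathcal H(\Xi\Pi))\Pi$, where $\mathcal H$ is the operator of Lemma 1(b) for $H_x=\nabla^2\chi_x(y)$. Its operator norm is therefore at most $C\sqrt\theta\,\kappa$, and its Frobenius norm is at most $C\sqrt{\theta q}\,\kappa$.

Applying (G) with exponent $2$ to each entry of $\nabla\Phi_1$ gives $\|\nabla\Phi_1-\mathbb E\nabla\Phi_1\|_2\lesssim\sqrt{\theta q}\,\kappa$. The length of $\nabla\Phi_1-\mathbb E\nabla\Phi_1$ is a $C\sqrt\theta\,\kappa$-Lipschitz function of $\Theta$, so (G) extends this bound to $L^q$. One more application of (G) gives
$$\big\|\Phi_1-\mathbb E\Phi_1-\langle\Theta,\mathbb E\nabla\Phi_1\rangle\big\|_q\lesssim\sqrt\theta\,q\kappa.$$

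Finally, $\varphi_x-\chi_x$ and its gradient are bounded by a universal constant, and by (15) both vanish at $y$ when $x\notin\mathcal B$. Hence $0\le\Phi_2\le\pi(\mathcal B)$, and Lemma 1(a) gives $|\nabla\Phi_2|^2\lesssim\kappa\,\pi(\mathcal B)$. By (14),
$$\big\|\Phi_2-\mathbb E\Phi_2-\langle\Theta,\mathbb E\nabla\Phi_2\rangle\big\|_q\lesssim\theta q\kappa+\sqrt q\,\sqrt{\theta q\kappa^2}\lesssim\sqrt\theta\,q\kappa.$$
Adding the last two displays bounds $N_1$ and proves the lemma. ∎
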